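\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\title{On the Locality of the Visible Natural Gradient\\ in Deep Sigmoid Belief Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative network with hidden units has two natural gradients. The gradient defined by the joint distribution is local, because its Fisher information matrix has one block per unit. The gradient defined by the visible distribution is the one that learning should follow, but it has no such structure. We prove that the two nearly coincide in fully connected sigmoid belief networks with Gaussian weights whose layers widen by a sufficiently large constant factor $\alpha$. The largest relative error over all objective functions is $\exp(-\gamma\alpha+O(\sqrt\alpha))$, with an explicit constant $\gamma$. This holds uniformly in depth and width, provided that the top layer has at least logarithmic size. The bound persists under small operator-norm perturbations of the weights as long as no unit saturates, and a local iteration reduces the remaining error geometrically. Conversely, at constant width the discrepancy between the two metrics grows without bound with the depth.

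\medskip\noindent
{\bf\em Keywords:} Natural gradient, Fisher-Rao metric, sigmoid belief networks, cylindrical models, missing information.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}
\subsection{The two natural gradients of a deep network}
The natural gradient method of \citet{Am98} measures steepness with the Fisher-Rao metric. Its cost lies in the inversion of the Fisher information matrix. A generative network with visible units $V$ and hidden units $H$ has two such matrices. The first, $G$, belongs to the model $\cM$ of joint distributions. It splits into one block per unit \citep{Ay02,Ay20}, so that each unit can invert its own block. The second, $G_V$, belongs to the model $\cM_V$ of visible marginals. Since the objective of learning refers only to the visible units, this is the matrix that information geometry prescribes. In general it has no block structure.

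\citet{Ay20} posed the problem of carrying locality over from $\cM$ to $\cM_V$. He showed that the two gradients agree on a class of models that he called {\em cylindrical}. The same condition governs the natural gradient of the evidence lower bound \citep{AOD25}. Natural gradient algorithms for Helmholtz machines, meanwhile, work with $G$ and leave the use of $G_V$ open \citep{VVMA22}. This raises three questions.
\begin{enumerate}
\item {\em Approximation:} Are there ordinary deep networks in which the local gradient is close to the visible one, for every objective function, with an error that does not grow with the network?
\item {\em Architecture:} Which feature of the network decides this?
\item {\em Correction:} Can the remaining error be reduced by local operations?
\end{enumerate}
In this article we answer these questions for the fully connected sigmoid belief networks of \citet{Ne92}, at and near a Gaussian initialisation. The deciding feature is the pyramidal shape in which Helmholtz machines are usually built.

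\subsection{Preliminaries and the main result}
The set $N$ of units consists of layers $N_0,\dots,N_L$ of widths $n_0,\dots,n_L$, where $L\ge1$. The layer $V=N_0$ is visible and the others form $H$. A unit $r$ has a state $x_r\in\{\pm1\}$, and $x^\ell$ is the state of layer $\ell$. The parameter vector $\xi$ consists of matrices $W^\ell\in\mathbb R^{n_{\ell-1}\times n_\ell}$, $1\le \ell\le L$, and biases $b^\ell\in\mathbb R^{n_\ell}$, $0\le\ell\le L$. It defines
\begin{equation}\label{model}
 p_\xi(x)=\prod_{r\in N}\frac{e^{x_rh_r}}{2\cosh h_r},\qquad
 h^{\ell-1}=W^\ell x^\ell+b^{\ell-1},\qquad h^L=b^L .
\end{equation}
We write $X$ for a sample from $p=p_\xi$, and $\Pb$, $\E$ for the corresponding probability and expectation. Given its parents, $X_r$ has mean $\tanh h_r$. We set
\[
 \zeta_r:=x_r-\tanh h_r,\qquad D_r:=\sech^2h_r ,
\]
so that $D_r$ is its conditional variance. Scalar functions act on vectors entrywise. The Euclidean, operator and Frobenius norms are denoted by $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $|v|_G^2:=v^\top Gv$.

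The {\em score} in a parameter direction $v$ is
\begin{equation}\label{score}
 F_v:=v\cdot\nabla_\xi\ln p_\xi=\sum_{r\in N}\zeta_r\,u_r .
\end{equation}
Here $u_r$, the derivative of $h_r$ in direction $v$, is an arbitrary affine function of the parents of $r$. The score of the visible marginal is $\E[F_v\,|\,X_V]$. Hence
\begin{equation}\label{fisher}
 v^\top Gv=\E F_v^2=\sum_r\E[D_ru_r^2],\qquad
 v^\top(G-G_V)v=\E\Var(F_v\,|\,X_V).
\end{equation}
The first formula shows that $G$ is positive definite and block diagonal. The difference $G-G_V$ is the {\em missing information} \citep{DLR77}. It is the Fisher matrix of the vertical directions in \citet{Ay20}.

\begin{definition}
The {\em locality defect} $\eps(\xi)\in[0,1]$ is the smallest number $\eps$ with
\[
 (1-\eps)\,G(\xi)\;\preceq\;G_V(\xi)\;\preceq\;G(\xi).
\]
\end{definition}

Suppose that $\eps<1$. Then $G_V$ is invertible, so that a neighbourhood of $\xi$ parametrises a smooth piece of $\cM_V$, on which we take gradients. The matrix $G^{-1}G_V$ is self-adjoint with respect to $G_V$. Its eigenvalues lie in $[1-\eps,1]$, and the smallest equals $1-\eps$. Therefore
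\begin{equation}\label{graderr}
 \big|G^{-1}\nabla_\xi f-G_V^{-1}\nabla_\xi f\big|_{G_V}\;\le\;\eps\,\big|G_V^{-1}\nabla_\xi f\big|_{G_V}
\end{equation}
for every smooth function $f$ of the visible distribution, and $\eps$ is the best constant. Thus $\eps$ is exactly the worst relative error of the local gradient, measured in the visible Fisher-Rao metric. At such a point, $\cM$ is cylindrical if and only if $\eps=0$.

We call the network {\em $\alpha$-expanding} if $n_{\ell-1}=\alpha n_\ell$ for all $\ell\geq 1$. Fix $\beta>0$. The {\em Gaussian initialisation} $\bar\xi$ has zero biases and independent weights $\bar W^\ell_{ij}\sim\mathcal N(0,\beta^2/n_\ell)$. With a standard Gaussian variable $Z$, put
\[
 \gamma:=\frac{\beta^2}{2}\,\E\sech^2(\beta Z),\qquad \rho:=\alpha^{-12}.
\]
For instance, $\gamma\approx0.30$ for $\beta=1$. We also consider the neighbourhood
\[
 \cU:=\big\{\xi\;:\;\|W^\ell-\bar W^\ell\|\le\rho\ \text{ and }\ |b^\ell|\le\rho\sqrt{n_\ell}\ \text{ for all }\ell\big\}.
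\]
Finally, we measure saturation by the largest number $\kappa(\xi)\in(0,1]$ such that
\begin{equation}\label{kappa}
 \E[D_ru^2]\ge\kappa(\xi)\,\E u^2\quad\text{for all units $r$ and all affine functions $u$ of the parents of $r$.}
\end{equation}
Each unit can check this inequality from its own inputs.

\begin{theorem}\label{main}
For every $\beta>0$ there are constants $\alpha_0$ and $C$, and for every $\alpha\ge\alpha_0$ there is a constant $C_\alpha$, with the following property. Consider an $\alpha$-expanding network of any depth $L$ with $n_L\ge C_\alpha L$. Then, with probability at least $1-1/n_L$ over the Gaussian initialisation,
\begin{equation}\label{main1}
 e^{-\gamma\alpha-C\sqrt\alpha}\;\le\;\eps(\bar\xi)\;\le\;e^{-\gamma\alpha+C\sqrt\alpha}.
\end{equation}
On the same event we have $\kappa(\bar\xi)\ge e^{-C\sqrt\alpha}$ and, simultaneously for all $\xi\in\cU$,
\begin{equation}\label{main2}
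 e^{-\gamma\alpha-C\sqrt\alpha}\;\le\;\eps(\xi)\;\le\;\kappa(\xi)^{-2}\,e^{-\gamma\alpha+C\sqrt\alpha}.
\end{equation}
\end{theorem}

Since $L\le\log_\alpha n_0$, the condition on $n_L$ holds as soon as the top layer has logarithmic size. Neither $\alpha_0$ nor the error depends on depth or width. Theorem~\ref{converse} will show that expansion cannot be dispensed with.

The hidden states cannot be read off from the visible ones in this regime. Our proof of the lower bound shows that, at $\bar\xi$, every top unit retains a mean posterior variance of at least $e^{-\gamma\alpha-C\sqrt\alpha}$, however wide the layers are. The trace of $G^{-1}(G-G_V)$ therefore diverges with the width. The content of Theorem~\ref{main} is that this missing information does not accumulate in any direction.

Several earlier results are related to ours. For random networks with deterministic hidden layers, \citet{AKO19} found the entries of the Fisher matrix outside the unit-wise blocks to be individually small. That alone does not control the inverse. \citet{KO20} compared approximate natural gradients for such networks in the infinite-width limit, on a fixed training set. For stochastic hidden units, the closest size-independent bound known to us is due to \citet{CLR25}. It concerns binary latent trees with small flip probabilities and rests on recursions along the tree and on diagonal dominance. Constant expansion also appears as a condition for inverting deterministic generative networks \citep{DRZ20}.

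Our starting point is to draw two posterior samples and to condition on the set where they disagree. This is the {\em folding} of \citet{BG13}. Recently, \citet{BER26} used this conditioning to bound correlation matrices of Ising measures whose samples have high overlap, so that the disagreement set is small. We exploit the same smallness. In Section~\ref{general} we combine folding with the Bochner method of \citet{BCDP06}. This bounds the missing information of a general binary network by a sum of local terms. In Section~\ref{expanding} we evaluate these terms and prove (\ref{main2}). Section~\ref{depth} contains the bound on $\kappa(\bar\xi)$, which completes the proof, and the converse. The correction of the local gradient is the subject of Section~\ref{conclusions}. Routine estimates for Gaussian matrices are deferred to the Appendix.

\section{Locality of the missing information in Bayesian networks}\label{general}
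\subsection{Weakly coupled distributions on a cube}
Let $\tau_jx$ be the configuration $x$ with coordinate $j$ flipped. The discrete derivative
\[
 \partial_jf(x):=\tfrac12\,x_j\big(f(x)-f(\tau_jx)\big)
\]
does not depend on $x_j$. In particular, $\partial_j\partial_jf=0$. We write $\partial f=(\partial_jf)_j$. We will often use the Schur test: the squared norm of a matrix is at most its largest absolute row sum times its largest absolute column sum.

A small discrete Hessian is known to imply a spectral gap \citep[Theorem~2]{AJKPV24}. We include a short proof of the version that we need, by the method of \citet{BCDP06}.

\begin{lemma}\label{bochner}
Let $\nu$ be a strictly positive distribution on $\{\pm1\}^S$. Assume that the matrix $K(y)=(\partial_j\partial_k\ln\nu(y))_{j,k\in S}$ has norm at most $1/2$ for all $y$. Then, for all $f$,
\[
 \Var_\nu f\le2\,\cE_\nu(f),\qquad\text{where}\quad
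 \cE_\nu(f):=2\sum_{j\in S}\sum_y\sqrt{\nu(y)\nu(\tau_jy)}\,(\partial_jf(y))^2 .
\]
\end{lemma}
\begin{proof}
Put $z_j(y)=\sqrt{\nu(\tau_jy)/\nu(y)}\,\big(f(\tau_jy)-f(y)\big)$ and $\mathcal Lf=\sum_jz_j$. This defines an irreducible Markov generator, self-adjoint in $L^2(\nu)$, with $-\E_\nu[f\mathcal Lf]=\cE_\nu(f)$.

Fix $j\ne k$ and let $g$ be the geometric mean of $\nu$ over the square $\{y,\tau_jy,\tau_ky,\tau_j\tau_ky\}$. Then
\[
 \nu(y)\,e^{y_jy_kK_{jk}(y)}z_j(y)z_k(y)=g\,\big(f(\tau_jy)-f(y)\big)\big(f(\tau_ky)-f(y)\big).
\]
The sum of the right-hand side over the square is $16g\,(\partial_j\partial_kf)^2\ge0$. Consequently,
\[
 \E_\nu(\mathcal Lf)^2\ge\E_\nu\Big[|z|^2-\sum_{j\ne k}\big(e^{y_jy_kK_{jk}}-1\big)z_jz_k\Big].
\]
The matrix $(y_jy_kK_{jk})$ has norm at most $1/2$. The remainders $e^{y_jy_kK_{jk}}-1-y_jy_kK_{jk}$ are bounded by $K_{jk}^2$, so by the Schur test their matrix has norm at most $1/4$. Thus $\E_\nu(\mathcal Lf)^2\ge\frac14\E_\nu|z|^2$. Moreover,
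\[
 \E_\nu|z|^2=4\sum_{j,y}\frac{\nu(y)+\nu(\tau_jy)}2\,(\partial_jf(y))^2\ge2\,\cE_\nu(f).
\]
Applied to eigenfunctions, this shows that all non-zero eigenvalues of $-\mathcal L$ are at least $1/2$.
\end{proof}

\subsection{Two explanations of one visible state}
In this subsection, $p$ is any strictly positive distribution on $\{\pm1\}^{V\uplus H}$. Draw $X_V$ from its marginal, and complete it twice, independently, by sampling from the posterior. The resulting {\em replicas} $X,X'$ have the joint law $p(x)p(x')/p(x_V)$ on pairs with $x_V=x_V'$.

For such a pair, let $S=\{j:x_j\ne x'_j\}\subseteq H$. Let $[x,x']$ be the cube of all configurations that agree with $x$ outside $S$.

\begin{definition}
The pair $(x,x')$ is {\em weakly coupled} if the matrix $(\partial_j\partial_k\ln p(y))_{j,k\in S}$ has norm at most $1/4$ for all $y\in[x,x']$. We denote by $\delta$ the probability that $(X,X')$ is not weakly coupled.
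\end{definition}

Only the interactions within $S$ are restricted. The network as a whole may interact strongly.

\begin{theorem}\label{swap}
For every function $F$,
\begin{equation}\label{weak}
 \E\Var(F\,|\,X_V)\le2\,\cE(F)+2\delta\max F^2,\qquad
 \cE(F):=2\sum_{j\in H}\sum_x\sqrt{p(x)p(\tau_jx)}\,(\partial_jF(x))^2 .
\end{equation}
\end{theorem}
\begin{proof}
The left-hand side equals $\frac12\E(F(X)-F(X'))^2$. Pairs that are not weakly coupled contribute at most $2\delta\max F^2$.

Weak coupling is a property of the cube $Q=[X,X']$. Given $Q$, the pair is $(y,y^*)$, where $y^*$ is the vertex of $Q$ opposite to $y$, and $y$ has the law $\nu_Q(y)\propto p(y)p(y^*)$. The discrete Hessian of $\ln\nu_Q$ at $y$ is the sum of the Hessians of $\ln p$ at $y$ and $y^*$, restricted to $S$. For weakly coupled $Q$, Lemma~\ref{bochner} therefore applies. As $y$ and $y^*$ have the same law,
\[
 \tfrac12\,\E_{\nu_Q}\big(F(y)-F(y^*)\big)^2\le2\Var_{\nu_Q}F\le4\,\cE_{\nu_Q}(F).
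\]
Multiply by the probability of $Q$ and extend the sum to all cubes. The result is
\[
 8\sum_{j\in H}\sum_x\sqrt{p(x)p(\tau_jx)}\,(\partial_jF(x))^2
 \sum_{x':\;x'_V=x_V,\;x'_j=-x_j}\frac{\sqrt{p(x')p(\tau_jx')}}{p(x_V)} .
\]
By the inequality of arithmetic and geometric means, the inner sum is at most $1/2$.
\end{proof}

For a Bayesian network, the ratio $p(\tau_jx)/p(x)$ depends only on $j$ and its Markov blanket. So does $\partial_jF$ when $F$ is a score. Hence $\cE(F)$ is a sum of expectations of local functions under the generative model. It does not involve the posterior.

\section{Full versus visible gradients in expanding networks}\label{expanding}
In the proof of Theorem~\ref{main}, $C$ and $c$ denote positive constants that depend only on $\beta$ and may change from line to line. We take $\alpha$ sufficiently large in terms of $\beta$, and then $C_\alpha$ sufficiently large in terms of $\alpha$ and $\beta$. In particular, all widths are large compared with any fixed function of $\alpha$. When a layer $\ell\ge1$ is fixed, we abbreviate
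\[
 m=n_\ell,\qquad n=n_{\ell-1}=\alpha m,\qquad W=W^\ell,\qquad b=b^{\ell-1}.
\]

\subsection{Properties of the weights}
For $x\in\{\pm1\}^m$ define
\[
 J(x):=W^\top\diag\big(\sech^2(Wx+b)\big)\,W,
\]
and let $\bar J(x)$ be this matrix at $\bar\xi$. We call $x$ {\em regular} if
\[
 \|\bar J(x)_{S,S}-2\gamma\alpha\,\mathrm{Id}\|\le1/\alpha\qquad\text{whenever }|S|\le\rho m .
\]

\begin{lemma}\label{random}
With probability at least $1-1/(2n_L)$, the following holds in every layer $\ell\ge1$.
\begin{enumerate}
\item[\rm(R1)] $\|\bar W\|\le2\beta\sqrt\alpha$, and all rows of $\bar W$ have norm at most $2\beta$.
\item[\rm(R2)] $\|\bar W_{I,S}\|\le\alpha^{-2}$ for all sets $I$ of rows and $S$ of columns with $|I|,|S|\le\alpha^{-5}m$.
\item[\rm(R3)] $\bar W(x-x')\cdot\big(\tanh(\bar Wx)-\tanh(\bar Wx')\big)\ge\gamma\alpha|x-x'|^2$ for all $x,x'\in\{\pm1\}^m$.
\item[\rm(R4)] $|\bar J(x)_{jj}-2\gamma\alpha|\le C\sqrt\alpha$ for all $x\in\{\pm1\}^m$ and all $j$.
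\item[\rm(R5)] Under $p_{\bar\xi}$, the state $X^\ell$ is regular with probability at least $1-e^{-4\rho m}$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. The rest of this section uses only (R1)--(R5), and so applies to any reference weights with these properties. Fix $\xi\in\cU$. For $I,S$ as in (R2) and all $x\in\{\pm1\}^m$, we have
\begin{equation}\label{pert}
 \|W\|\le3\beta\sqrt\alpha,\qquad\|W_{I,S}\|\le2\alpha^{-2},\qquad|Wx+b-\bar Wx|\le2\rho\sqrt n .
\end{equation}

\begin{lemma}\label{stable}
If $x,y\in\{\pm1\}^m$ differ in at most $\rho m$ coordinates and $|S|\le\rho m$, then $\|J(y)_{S,S}-\bar J(x)_{S,S}\|\le C/\alpha$.
\end{lemma}
\begin{proof}
Replacing the two outer factors $W$ of $J(y)$ by $\bar W$ changes it by at most $C\rho\sqrt\alpha$ in norm. It remains to compare the diagonal factors. By (R1) and (\ref{pert}), $|Wy+b-\bar Wx|^2\le C\alpha\rho m$. So the two fields differ by more than $\alpha^{-2}$ in at most $C\alpha^5\rho m\le\alpha^{-5}m$ rows. By (R2), these rows contribute at most $\alpha^{-4}$. Since $\sech^2$ is $1$-Lipschitz, the other rows contribute at most $\alpha^{-2}\|\bar W\|^2\le C/\alpha$.
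\end{proof}

\subsection{The replicas are weakly coupled}
Write $S_\ell=S\cap N_\ell$ for the set of disagreements in layer $\ell$. We first show that their density does not build up from layer to layer.

\begin{lemma}\label{close}
With probability at least $1-4e^{-\rho n_L}$, the replicas satisfy $|S_\ell|\le\rho n_\ell$ for all $\ell$.
\end{lemma}
\begin{proof}
Call a configuration {\em typical} if, for every $\ell\ge1$ and every $z\in\{0,\pm2\}^m$ with $d>\rho m$ non-zero entries,
\[
 |\bar Wz\cdot\zeta^{\ell-1}|\le\tfrac14\gamma\alpha|z|^2 .
\]
Given $X^\ell$, the coordinates of $\zeta^{\ell-1}$ are independent, centred and bounded. By Hoeffding's inequality and (R1), a given $z$ violates the bound with probability at most $2e^{-c\alpha d}$. For each $d$ there are at most $(2e/\rho)^d\le e^{Cd\ln\alpha}$ such vectors. Hence $X$ is typical except with probability $\sum_{\ell\ge1}e^{-\rho n_\ell}\le2e^{-\rho n_L}$. The same holds for $X'$, which also has the law $p$.

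Let $x,x'$ be typical with $x_V=x'_V$. We use induction on $\ell$, starting from $S_0=\emptyset$. Suppose that $|S_{\ell-1}|\le\rho n$ but $d:=|S_\ell|>\rho m$. Put $z=x^\ell-x'^\ell$, so that $|z|^2=4d$. By (\ref{pert}), $\tanh(\bar Wx^\ell)$ lies within $2\rho\sqrt n$ of $x^{\ell-1}-\zeta^{\ell-1}$, and likewise for $x'$. Thus (R3) gives
\begin{equation}\label{contra}
 \gamma\alpha|z|^2\le\big|\bar Wz\cdot(x^{\ell-1}-x'^{\ell-1})\big|+\tfrac12\gamma\alpha|z|^2+4\rho\sqrt n\,\|\bar W\|\,|z| .
\end{equation}
The last term is at most $4\beta\alpha\sqrt\rho\,|z|^2=4\beta\alpha^{-5}|z|^2$. To bound the first, split $S_\ell$ into at most $2d/(\rho m)$ sets of size at most $\lceil\rho m\rceil$. By (R2), $\|\bar W_{S_{\ell-1},S_\ell}\|\le\alpha^{-2}\sqrt{2d/(\rho m)}$. As $|x^{\ell-1}-x'^{\ell-1}|\le2\sqrt{\rho\alpha m}$, the first term is at most $\sqrt2\,\alpha^{-3/2}|z|^2$. For large $\alpha$ this contradicts (\ref{contra}).
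\end{proof}

\begin{proposition}\label{delta}
For all $\xi\in\cU$ we have $\delta\le6e^{-\rho n_L}$.
\end{proposition}
\begin{proof}
We first transfer (R5) from $\bar\xi$ to $\xi$. If the field of a unit moves from $h$ to $h+s$, the likelihood ratio has the second moment
\[
 \frac{\cosh(h+2s)\cosh h}{\cosh^2(h+s)}\le e^{s^2}.
\]
In layer $k$, the fields under $\xi$ and $\bar\xi$ differ by a vector of norm at most $2\rho\sqrt{n_k}$. So the likelihood ratio for $(X^\ell,\dots,X^L)$ has second moment at most $\exp(\sum_{k\ge\ell}4\rho^2n_k)\le e^{8\rho^2m}$. By the Cauchy-Schwarz inequality, $X^\ell$ is irregular under $p_\xi$ with probability at most $e^{4\rho^2m-2\rho m}\le e^{-\rho m}$.

In view of Lemma~\ref{close}, it now suffices to show that $(x,x')$ is weakly coupled whenever $x^\ell$ is regular and $|S_\ell|\le\rho n_\ell$ for all $\ell\ge1$. Let $y\in[x,x']$ and $K=(\partial_j\partial_k\ln p(y))_{j,k\in S}$. By (\ref{model}), $K$ is block tridiagonal with respect to the layers. The blocks between adjacent layers are $W^\ell_{S_{\ell-1},S_\ell}$ and their transposes. Together they have norm at most $4\alpha^{-2}$.

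Consider the diagonal block of layer $\ell$. Put $g=\sech^2$ and $h=Wy^\ell+b$, and let $\langle\cdot\rangle$ be the average over independent uniform $s,t\in[0,2]$. For $j\ne k$ in $S_\ell$,
\[
 -K_{jk}=\sum_i\partial_j\partial_k\ln\cosh h_i=\sum_iW_{ij}W_{ik}\,\big\langle g(h_i-sy_jW_{ij}-ty_kW_{ik})\big\rangle .
\]
Define
\begin{equation}\label{Delta}
 \Delta_{ij}:=W_{ij}\,\big\langle g(h_i-sy_jW_{ij})-g(h_i)\big\rangle,\qquad\text{so that}\quad|\Delta_{ij}|\le W_{ij}^2 .
\end{equation}
Since $|g''|\le2$, we obtain
\[
 -K_{jk}=\big(J(y^\ell)+\Delta^\top W+W^\top\Delta+R\big)_{jk},\qquad|R_{jk}|\le2\sum_iW_{ij}^2W_{ik}^2 .
\]
By (\ref{pert}), the matrix $(W_{ij}^2)_{i\in N_{\ell-1},j\in S_\ell}$ has column sums at most $C\alpha$ and row sums at most $4\alpha^{-4}$. Its norm is therefore at most $C\alpha^{-3/2}$. Restricted to $S_\ell\times S_\ell$, this gives $\|\Delta^\top W\|\le C/\alpha$ and $\|R\|\le C\alpha^{-3}$. By regularity and Lemma~\ref{stable}, the restriction of $J(y^\ell)$ lies within $C/\alpha$ of a multiple of the identity. The diagonal of $K$ vanishes, and deleting the diagonal of a matrix at most doubles its norm. Altogether, $\|K\|\le C/\alpha+4\alpha^{-2}\le1/4$.
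\end{proof}

\subsection{Evaluation of the local terms}
Fix $j\in N_\ell$ with $\ell\ge1$. For $i\in N_{\ell-1}$, let $h_i^\circ=h_i-x_jW_{ij}$ be the field of $i$ without the input from $j$. The two distributions of layer $\ell-1$ that correspond to $x_j=\pm1$ have the Bhattacharyya coefficient
\[
 B_j:=\prod_{i\in N_{\ell-1}}\frac{\cosh h_i^\circ}{\sqrt{\cosh(h_i^\circ+W_{ij})\cosh(h_i^\circ-W_{ij})}} .
\]
Their geometric mean is $B_j$ times the product distribution with fields $h_i^\circ$. Let $\E_j$ denote averaging over $x^{\ell-1}$ with this product distribution. If $\Phi$ depends neither on $x_j$ nor on the layers below $\ell-1$, then (\ref{model}) yields
\begin{equation}\label{sqrt}
 \sum_x\sqrt{p(x)p(\tau_jx)}\,\Phi(x)=\E\big[\sech(h_j)\,B_j\,\E_j\Phi\big].
\end{equation}

By Taylor's theorem, $-\ln B_j=\frac12\sum_iW_{ij}^2\sech^2\tilde h_i$, where $|\tilde h_i-h_i|\le2|W_{ij}|\le4\alpha^{-2}$. This differs from $\frac12J(x^\ell)_{jj}$ by at most $C/\alpha$. With Lemma~\ref{stable} and (R4), we conclude that in every configuration
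\begin{equation}\label{bhat}
 e^{-\gamma\alpha-C\sqrt\alpha}\le B_j\le e^{-\gamma\alpha+C\sqrt\alpha}.
\end{equation}

\begin{proof}[Proof of the upper bound in (\ref{main2})]
Let $F$ be a score as in (\ref{score}), let $a_r$ be the vector of linear coefficients of $u_r$, and put $\kappa=\kappa(\xi)$. The parents of $r$ are independent given the layer above them. Hence $\E u_r^2\ge\sum_ja_{rj}^2\,\E D_j\ge\kappa|a_r|^2$. Together with (\ref{fisher}) and (\ref{kappa}), this gives
\begin{equation}\label{norms}
 \sum_r\E u_r^2\le\kappa^{-1}\E F^2,\qquad\sum_r|a_r|^2\le\kappa^{-2}\E F^2 .
\end{equation}

Fix $\ell\ge1$. Write $\mu=\tanh h^{\ell-1}$ and $u=(u_i)_{i\in N_{\ell-1}}$, and let $U$ be the matrix with rows $a_i$, $i\in N_{\ell-1}$. For $j\in N_\ell$, only the terms of $j$ and of its children in (\ref{score}) depend on $x_j$, and
\[
 \partial_jF=u_j+\big(x^{\ell-1}-\mu(\tau_jx)\big)\cdot U_{\cdot j}-\partial_j\mu\cdot u(x).
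\]
Under $\E_j$, the coordinates of $x^{\ell-1}$ are independent, and their mean lies within $|W_{\cdot j}|\le\|W\|$ of $\mu(\tau_jx)$. So the second summand has second moment at most $(1+\|W\|^2)|U_{\cdot j}|^2$. For the third summand, note that $\partial_j\mu_i=D_iW_{ij}+\Delta_{ij}$, with $\Delta$ as in (\ref{Delta}). By the Schur test, this matrix has norm at most $\|W\|+\|W\|^2\le C\alpha$. Therefore
\[
 \sum_{j\in N_\ell}\E_j(\partial_jF)^2\le C\alpha^2\Big(\sum_{j\in N_\ell}u_j^2+\|U\|_F^2+|u|^2\Big).
\]
When we sum over $\ell$, each $u_r$ appears at most twice. Thus (\ref{sqrt}), (\ref{bhat}) and (\ref{norms}) imply
\begin{equation}\label{energy}
 \cE(F)\le\kappa^{-2}e^{-\gamma\alpha+C\sqrt\alpha}\,\E F^2 .
\end{equation}

It remains to bound the second term in (\ref{weak}). We have
\[
 |u_r|\le|\E u_r|+2\sqrt{n_0}\,|a_r|\le3\sqrt{n_0\kappa^{-1}\E u_r^2}.
\]
Since $|\zeta_r|\le2$ and $|N|\le2n_0$, it follows that $\max F^2\le72\,n_0^2\kappa^{-2}\E F^2$. Now $n_0=\alpha^Ln_L$ and $n_L\ge C_\alpha L$, so that Proposition~\ref{delta} gives
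\begin{equation}\label{tail}
 2\delta\max F^2\le\kappa^{-2}e^{-\rho n_L/2}\,\E F^2\le\kappa^{-2}e^{-\gamma\alpha}\,\E F^2 .
\end{equation}
Inserting (\ref{energy}) and (\ref{tail}) into Theorem~\ref{swap} proves the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in (\ref{main2})]
There is a unit $j\in N_L$ with $|b_j|\le\rho$. The score of its bias is $F=\zeta_j$, and $\E F^2\le1$. Put $\lambda=\partial_j\ln p$. Given all other units, $X_j$ has variance $\sech^2\lambda$. Further conditioning can only decrease the mean conditional variance, so
\[
 \eps(\xi)\ge\E\sech^2\lambda=\sum_x\sqrt{p(x)p(\tau_jx)}\,\sech\lambda=\sech(b_j)\,\E\big[B_j\,\E_j\sech\lambda\big].
\]
Here $\lambda=b_j+\sum_i(W_{ij}x_i-\partial_j\ln\cosh h_i)$, and $|\partial_j\ln\cosh h_i-W_{ij}\tanh h_i^\circ|\le|W_{ij}|^3$. By (\ref{pert}), $|\E_j\lambda|\le\rho+C/\alpha$, and the variance of $\lambda$ under $\E_j$ is at most $\|W\|^2\le C\alpha$. Since $\sech\lambda\ge e^{-|\lambda|}$, Jensen's inequality gives $\E_j\sech\lambda\ge e^{-C\sqrt\alpha}$. The claim follows from (\ref{bhat}).
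\end{proof}

\section{The role of depth}\label{depth}
To obtain (\ref{main1}), we still have to bound $\kappa(\bar\xi)$. The field of a unit is typically of order one. However, (\ref{kappa}) requires this to remain true after reweighting by $u^2$, for every affine function $u$ of the parents. In a deep network, such a function can approximate complicated functions of distant layers and may thereby single out rare events. We will control this effect separately at each distance.

\subsection{Propagation through one layer}
For a product distribution on a cube, the Efron-Stein inequality gives
\begin{equation}\label{ES}
 \Var f\le\E|\partial f|^2 .
\end{equation}
Suppose that $\E f=0$ and $|\partial f|\le1$ everywhere. From $\partial_j(f^2)=2(f-x_j\partial_jf)\,\partial_jf$ and (\ref{ES}) we get $\Var(f^2)\le4\,\E(|f|+1)^2\le16$, so that $\E f^4\le17$. In general, therefore,
\begin{equation}\label{fourth}
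 \|f-\E f\|_{L^4}\le3\max|\partial f| .
\end{equation}

\begin{lemma}\label{propagate}
Consider a layer with arbitrary biases and with weights $|W_{ij}|\le1/2$. Put $\sigma=2\|W\|+4\|(W_{ij}^2)_{ij}\|$. For a function $f$ of $X^{\ell-1}$, let $g(x)=\E[f\,|\,X^\ell=x]$. Then
\[
 |\partial g(x)|^2\le\tfrac14\big(e^{\sigma^2}-1\big)\Var(f\,|\,X^\ell=x).
\]
\end{lemma}
\begin{proof}
Condition on $X^\ell=x$. The variables $\chi_i=\zeta_i\cosh h_i$, $i\in N_{\ell-1}$, are then independent with mean zero and variance one. Flipping $x_j$ shifts $h_i$ by $s_{ij}=-2x_jW_{ij}$ and has the likelihood ratio
\[
 \Lambda_j=\prod_i(1+\Gamma_{ij}\chi_i),\qquad\Gamma_{ij}=\sinh(s_{ij})\sech(h_i+s_{ij}).
\]
As $|s_{ij}|\le1$, we have $|\Gamma_{ij}-s_{ij}\sech h_i|\le s_{ij}^2$. Hence $\|\Gamma\|\le\sigma$. For a unit vector $a$, expansion in the orthonormal products of the $\chi_i$ gives
\[
 \Var\Big(\sum_ja_j\Lambda_j\Big)=\sum_{I\ne\emptyset}\Big(\sum_ja_j\prod_{i\in I}\Gamma_{ij}\Big)^2
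 \le\sum_{q\ge1}\frac1{q!}\Big|\Gamma^{\otimes q}\sum_ja_je_j^{\otimes q}\Big|^2\le e^{\sigma^2}-1 .
\]
The sum $\sum_ja_j(g(\tau_jx)-g(x))$ is the covariance of $f$ with $\sum_ja_j\Lambda_j$. Apply the Cauchy-Schwarz inequality and maximise over $a$.
\end{proof}

\subsection{Absence of saturation}
\begin{proposition}\label{unsat}
Outside an event of probability at most $1/(2n_L)$, properties {\rm(R1)} and {\rm(R2)} imply $\kappa(\bar\xi)\ge e^{-C\sqrt\alpha}$.
\end{proposition}
\begin{proof}
We work at $\bar\xi$. As before, $\Pb$ and $\E$ refer to the states for fixed weights. We write $\mathbf P$ for the joint law of weights and states.

Fix $\ell\ge1$ and $m=n_\ell$. Let $\cF_t$ be generated by the states of the layers $\ell+t,\dots,L$; it is trivial if $\ell+t>L$. Put
\[
 M_t=\E[X^\ell\,|\,\cF_t],\qquad Y_t=M_t-M_{t+1}.
\]
By the symmetry $x\mapsto-x$, we have $M_t=0$ for $\ell+t>L$. Let $\Omega$ be the event that (R1) and (R2) hold for $\bar W^{\ell+1},\dots,\bar W^L$. Under $\mathbf P$, the matrix $\bar W^\ell$ is independent of these weights and of the states in layers $\ell,\dots,L$.

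\medskip\noindent
{\em Step 1: Moments grow at most exponentially with the distance.}
On $\Omega$, the Schur test shows that Lemma~\ref{propagate} applies to $\bar W^{\ell+1},\dots,\bar W^L$ with $\sigma\le C\sqrt\alpha$. Together with (\ref{ES}), it follows that averaging over one layer increases $\max|\partial f|$ at most by the factor
\[
 A:=e^{C_0\alpha},
\]
where $C_0\ge1$ depends only on $\beta$. For $a\in\mathbb R^m$, the function $a\cdot M_t$ of $X^{\ell+t}$ thus satisfies $|\partial(a\cdot M_t)|\le A^t|a|$. By (\ref{fourth}) and the triangle inequality,
\begin{equation}\label{moments}
 \E\big[(a\cdot Y_t)^4\,\big|\,\cF_{t+1}\big]^{1/4}\le3A^t|a|,\qquad
 \E\big[(a\cdot(X^\ell-M_{t+1}))^4\,\big|\,\cF_{t+1}\big]^{1/4}\le6A^t|a| .
\end{equation}

\medskip\noindent
{\em Step 2: Conditional means decay exponentially.}
Define $\theta\in(0,1)$ by $\theta^2=\E\tanh^2(\beta Z)$. We may assume $A\ge\max(\alpha,\theta^{-2})$. Let $T$ be the largest integer with $A^T\le m^{1/100}$. We claim that
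\begin{equation}\label{decay}
 \mathbf P\big(|M_t|>2\theta^t\sqrt m\big)\le m^{-20},\qquad0\le t\le T .
\end{equation}
We may assume $\ell+t\le L$. Consider two samples $X,\tilde X$ that coincide in the layers $\ell+t,\dots,L$ and are continued independently with the same weights. Let $q_k=X^k\cdot\tilde X^k/n_k$ be their overlap in layer $k$. Then $|M_t|^2/m=\E[q_\ell\,|\,\cF_t]$.

Let $\ell<k\le\ell+t$. Under $\mathbf P$, given the two states of layer $k$, the products $X_i\tilde X_i$, $i\in N_{k-1}$, are independent. Their mean is $\varphi(q_k)$, where $\varphi(q)=\E[\tanh(\beta Z)\tanh(\beta Z')]$ for standard Gaussians $Z,Z'$ with correlation $q$. This is the usual correlation map of a random network \citep{DFS16}. Since $\tanh$ is odd, its Hermite expansion shows that $|\varphi(q)|\le\theta^2|q|$.

We have $n_{k-1}\ge m\alpha^{-T}\ge m^{0.99}$. By Hoeffding's inequality, $|q_{k-1}-\varphi(q_k)|\le m^{-1/4}$ for all these $k$, except with probability $2T\exp(-m^{0.49}/2)$. Outside this exceptional event, $|q_\ell|\le\theta^{2t}+Tm^{-1/4}\le2\theta^{2t}$. So $|M_t|^2/m$ exceeds $2\theta^{2t}$ at most by the conditional probability of the exception. Markov's inequality now proves (\ref{decay}).

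\medskip\noindent
{\em Step 3: Each distance contributes little to the field.}
Put
\[
 \eta_t=A^{-8(t+1)},\qquad R_t=C_1\theta^t\sqrt{\alpha(t+1)},
\]
where $C_1\ge1$ depends only on $\beta$ and is so large that $2\exp(-R_t^2/(128\beta^2\theta^{2t}))\le\eta_t/3$. Let $\mathcal B$ be the event that some row $w$ of $\bar W^\ell$ satisfies
\[
 |w\cdot M_T|>1\qquad\text{or}\qquad\Pb\big(|w\cdot Y_t|>R_t\,\big|\,\cF_{t+1}\big)>\eta_t\ \text{ for some }t<T .
\]
We estimate its probability for a fixed row. By (\ref{decay}), the first alternative has probability at most $m^{-20}+2\exp(-1/(8\beta^2\theta^{2T}))$. This is at most $2m^{-20}$, because $\theta^{-T}$ grows like a positive power of $m$.

For the second alternative, let $\psi$ be the piecewise linear function that vanishes on $[-R_t/2,R_t/2]$ and equals one outside $[-R_t,R_t]$. Fix weights $\bar W^{\ell+1},\dots,\bar W^L$ in $\Omega$ and the states that generate $\cF_{t+1}$. The conditional probability in question is at most
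\[
 \Psi(w):=\E[\psi(w\cdot Y_t)\,|\,\cF_{t+1}].
\]
By the choice of $C_1$, the mean of $\Psi$ over the Gaussian row $w$ is at most
\[
 \eta_t/3+\Pb\big(|Y_t|>4\theta^t\sqrt m\,\big|\,\cF_{t+1}\big).
\]
By (\ref{decay}) and Markov's inequality, the last term exceeds $\eta_t/3$ with probability at most $6m^{-20}/\eta_t\le m^{-19}$. By (\ref{moments}), $\Psi$ has Lipschitz constant at most $6A^t/R_t\le6A^{2t}$. By Gaussian concentration (see the Appendix), $\Psi$ exceeds its mean by more than $\eta_t/3$ with probability at most $\exp(-cmA^{-20T})\le\exp(-cm^{4/5})$.

Summing over $t$ and over the $\alpha m$ rows gives $\mathbf P(\Omega\cap\mathcal B)\le m^{-17}$. Hence, outside a set of weights of probability $m^{-10}$, the event $\Omega$ implies $\Pb(\mathcal B)\le m^{-7}$. We discard these sets for all $\ell$. Their total probability is at most $1/(2n_L)$.

\medskip\noindent
{\em Step 4: Reweighting by an affine function.}
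Put $R=1+\sum_{t\ge0}R_t\le C\sqrt\alpha$. Let $r\in N_{\ell-1}$ have the weight vector $w$, so that $h_r=w\cdot M_T+\sum_{t<T}w\cdot Y_t$. Let $\mathcal A_t$ be the event that $|w\cdot Y_t|>R_t$ and $\Pb(|w\cdot Y_t|>R_t\,|\,\cF_{t+1})\le\eta_t$. Then
\[
 \{|h_r|>R\}\subseteq\mathcal B\cup\bigcup_{t<T}\mathcal A_t,\qquad\Pb(\mathcal A_t\,|\,\cF_{t+1})\le\eta_t .
\]
Let $u=a\cdot X^\ell+a_0$. The conditional Cauchy-Schwarz inequality and (\ref{moments}) give
\[
 \E[u^2\mathbf 1_{\mathcal A_t}]\le\sqrt{\eta_t}\;\E\Big[\big(|\E[u\,|\,\cF_{t+1}]|+6A^t|a|\big)^2\Big]
 \le A^{-4(t+1)}\big(2\,\E u^2+72A^{2t}|a|^2\big).
\]
Since $a_0=\E u$, we also have $\E[u^2\mathbf 1_{\mathcal B}]\le m^{-7}(2\,\E u^2+2m|a|^2)$. Summation yields
\begin{equation}\label{reweight}
 \E\big[u^2\mathbf 1_{\{|h_r|>R\}}\big]\le A^{-2}\big(\E u^2+|a|^2\big).
\end{equation}

We use (\ref{reweight}) twice. First take $u=1$. This shows that every unit satisfies
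\[
 \E D_r\ge\kappa_0:=\tfrac12\sech^2R\ge e^{-C\sqrt\alpha}\ge1/A ;
\]
for top units it is trivial, as $D_r=1$. Consequently, a general $u$ satisfies $\E u^2\ge\sum_ja_j^2\,\E D_j\ge|a|^2/A$. The right-hand side of (\ref{reweight}) is therefore at most $\frac12\E u^2$. This implies $\E[D_ru^2]\ge\kappa_0\,\E u^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
With probability at least $1-1/n_L$, the conclusions of Lemma~\ref{random} and Proposition~\ref{unsat} both hold. Section~\ref{expanding} then gives (\ref{main2}). Inserting the bound on $\kappa(\bar\xi)$ gives (\ref{main1}).
\end{proof}

\subsection{Necessity of expansion}
We now show that locality fails in deep networks without sufficient expansion. The first part of the following theorem adapts an argument of \citet{BHO20}, who bound the Fisher information carried by a limited number of bits.

\begin{theorem}\label{converse}
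Consider a network (\ref{model}) with arbitrary widths and parameters.
\begin{enumerate}
\item[\rm(a)] We have $1-\eps\le(2\ln2)\,n_0\big/\sum_{r\in N}\E D_r$. The largest eigenvalue of $G^{-1}G_V$ is at least $\max_{r\in V}\E D_r$.
\item[\rm(b)] If $\|W^\ell\|\le1/4$ for all $\ell$, then $1-\eps\le4^{-L}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The vector $\zeta=(\zeta_r)_{r\in N}$ consists of the scores of the biases. Hoeffding's lemma, applied unit by unit, gives $\E e^{a\cdot\zeta}\le e^{|a|^2/2}$ for all $a$. Fix $x_V$ and choose $a=\E[\zeta\,|\,x_V]$. By Jensen's inequality,
\[
 e^{|a|^2}\le\E[e^{a\cdot\zeta}\,|\,x_V]\le e^{|a|^2/2}/p(x_V).
\]
Thus $|\E[\zeta\,|\,x_V]|^2\le-2\ln p(x_V)$. Averaging over $x_V$, we obtain
\[
 (1-\eps)\sum_r\E D_r\le\E\big|\E[\zeta\,|\,X_V]\big|^2\le(2\ln2)\,n_0 .
\]
For $r\in V$, we have $\E\zeta_r^2=\E D_r=\E[\zeta_rX_r]\le\|\E[\zeta_r\,|\,X_V]\|_{L^2}$. So the ratio of $G_V$ to $G$ in the direction of this bias is at least $\E D_r$.

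(b) Lemma~\ref{propagate} applies with $\sigma\le3/4$, so that $e^{\sigma^2}-1\le1$. For a function $f$ of $X_V$, put $f_\ell=\E[f\,|\,X^\ell]$. The lemma and (\ref{ES}) give $\E|\partial f_1|^2\le\frac14\Var f$ and $\E|\partial f_\ell|^2\le\frac14\E|\partial f_{\ell-1}|^2$ for $\ell\ge2$. Hence $\Var f_L\le4^{-L}\Var f$. Now take $f=\E[\zeta_j\,|\,X_V]$ with $j\in N_L$. Then
\[
 \|f\|_{L^2}^2=\E[\zeta_jf_L]\le2^{-L}\|\zeta_j\|_{L^2}\|f\|_{L^2},
\]
which proves the claim.
\end{proof}

\begin{example}[Constant width versus pyramids]
Consider an $\alpha$-expanding network with $\alpha\ge1$, zero biases and $\|W^\ell\|\le3\beta\sqrt\alpha$. The Gaussian initialisation satisfies this except with probability $Le^{-n_L/2}$. In each layer, the average of $|h_r|$ is at most $3\beta$. By Jensen's inequality, the average of $D_r\ge e^{-2|h_r|}$ is then at least $e^{-6\beta}$. Part (a) gives
\[
 1-\eps\le2e^{6\beta}\,n_0/|N|,
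\]
while the largest eigenvalue of $G^{-1}G_V$ is at least $e^{-6\beta}$.

At constant width, the condition number of $G^{-1}G_V$ therefore grows at least linearly with the depth, or is infinite. No choice of learning rate repairs this. More generally, $n_0/|N|\to1-1/\alpha$ as $L\to\infty$, so that a uniform bound requires $\alpha$ to be bounded away from one.

For fixed small $\beta$, both extremes occur within one family of pyramids. If $\alpha\le(12\beta)^{-2}$, then by part (b) some parameter direction retains only a fraction $4^{-L}$ of its Fisher information. If $\alpha\ge\alpha_0$, then by Theorem~\ref{main} every direction retains almost all of it.
\end{example}

\section{Conclusions: A local iteration for the visible natural gradient}\label{conclusions}
We have seen that expanding networks at Gaussian initialisation are not cylindrical, but miss this property only by an exponentially small amount. By (\ref{graderr}), the unit-wise gradient then agrees with the natural gradient on $\cM_V$ up to the relative error $e^{-\gamma\alpha+O(\sqrt\alpha)}$, for every objective function. This also fixes a rate of convergence. Suppose that the target is the visible distribution at $\bar\xi$ and that $f$ is the Kullback-Leibler divergence from it. The local update $\xi\mapsto\xi-G^{-1}\nabla_\xi f$ has the Jacobian $\mathrm{Id}-G^{-1}G_V$ at $\bar\xi$. Its asymptotic contraction factor is thus $\eps(\bar\xi)$, at any depth.

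We finally turn to the correction of the remaining error. \citet{Ay20} proposed to account for $G-G_V$ by a recognition model that is rich enough to contain the posteriors. Theorem~\ref{swap} allows us to use a short run of a local sampler instead. Draw $X(0)$ from the generative model and clamp its visible units. Then let each hidden unit $j$ flip at the rate $\sqrt{p(\tau_jx)/p(x)}$, which is determined by $j$ and its Markov blanket. The process $X(t)$ is stationary, and on average each unit flips at most once per unit of time. Define
\[
 G_tv:=\E\big[\nabla_\xi\ln p_\xi(X(0))\;F_v(X(t))\big].
\]
To evaluate its part of $G_tv$, a unit needs only its own score and the single number $F_v(X(t))$, which is shared by all units.

\begin{corollary}\label{iteration}
On the event of Theorem~\ref{main}, let $\xi\in\cU$ satisfy $\eps=\eps(\xi)<1$, and let $v^*=G_V^{-1}\nabla_\xi f$. Define
\[
 v_0=0,\qquad v_{k+1}=v_k+G^{-1}\big(\nabla_\xi f-G_tv_k\big).
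\]
Then, for all $k\ge0$ and $t\ge0$,
\[
 |v_k-v^*|_G\le\left(\eps^k+\frac{\eps\,e^{-t/2}+\kappa(\xi)^{-2}e^{-\rho n_L/2}}{1-\eps}\right)|v^*|_G .
\]
\end{corollary}
\begin{proof}
The semigroup $P_t$ of the process is self-adjoint in $L^2(p)$ and has the Dirichlet form $\cE$. It preserves conditional expectations given $X_V$ and does not increase $\max|F|$. For $F=F_v$, put $\phi(t)=\E\Var(P_tF\,|\,X_V)$. Then $G_t$ is symmetric and $v^\top(G_t-G_V)v=\phi(t/2)$. By Theorem~\ref{swap},
\[
 \phi'(t)=-2\,\cE(P_tF)\le-\phi(t)+2\delta\max F^2 .
\]
Since $\phi$ is non-negative and non-increasing, we have $G_V\preceq G_t\preceq G$. Integrating the inequality and using (\ref{tail}), we also obtain
\[
 G_t-G_V\preceq\eta\,G,\qquad\eta:=\eps\,e^{-t/2}+\kappa(\xi)^{-2}e^{-\rho n_L/2}.
\]
Now
\[
 v_{k+1}-v^*=(\mathrm{Id}-G^{-1}G_t)(v_k-v^*)-G^{-1}(G_t-G_V)v^* .
\]
With respect to $|\cdot|_G$, the two matrices on the right have norms at most $\eps$ and $\eta$. The claim follows by induction.
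\end{proof}

The first iterate is the unit-wise gradient. At $\bar\xi$, every further digit of accuracy costs a bounded increase of $k$ and $t$, independent of the size of the network, down to a floor that is exponentially small in the top width. Only the blocks of $G$ are ever inverted.

Our results concern the metric, and all expectations are treated as exact. We have not analysed sampling errors, nor the cost of the Euclidean gradient $\nabla_\xi f$, which the two natural gradients have in common. Two problems remain open.
\begin{enumerate}
\item Our constant $\alpha_0$ is large and has not been optimised. Is there a sharp critical expansion above which $1-\eps(\bar\xi)$ stays bounded away from zero as the depth grows?
\item The bound (\ref{main2}) covers a learning trajectory as long as it stays in $\cU$ and its units do not saturate. Under which conditions on the target does learning preserve locality beyond this neighbourhood?
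\end{enumerate}

\section{Appendix: Estimates for Gaussian weight matrices}
We use the following standard facts \citep[see][]{Ve18}.
\begin{enumerate}
\item {\em Gaussian concentration.} A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $s$ with probability at most $e^{-s^2/2}$. The norm of an $n\times m$ standard Gaussian matrix has mean at most $\sqrt n+\sqrt m$.
\item {\em Bernstein's inequality.} Let $Y_1,\dots,Y_n$ be independent with $|Y_i|\le KZ_i^2$ for standard Gaussians $Z_i$. Then $|\sum_i(Y_i-\E Y_i)|>s$ has probability at most $2\exp(-c\min\{s^2/(nK^2),s/K\})$.
\item {\em Nets.} There is a set of at most $9^k$ unit vectors $z\in\mathbb R^k$ such that $\|M\|\le2\max_z|z^\top Mz|$ for all symmetric $k\times k$ matrices $M$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{random}]
Fix a layer and let $w_1,\dots,w_n$ be the rows of $\bar W$. We show that each property fails with probability at most $e^{-c_\alpha m}$, for some $c_\alpha>0$ depending on $\alpha$ and $\beta$. The sum of these bounds over all layers is less than $1/(2n_L)$.

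(R1) Apply the first fact with $s=\sqrt m$ to the matrix and to each of its rows, and use $\sqrt\alpha+2\le2\sqrt\alpha$.

(R2) Let $k=\lfloor\alpha^{-5}m\rfloor$. By the first fact, a given $k\times k$ submatrix has norm greater than $\alpha^{-2}$ with probability at most $\exp(-c\alpha^{-4}m)$. The number of these submatrices is at most $(en/k)^{2k}\le\exp(C\alpha^{-5}m\ln\alpha)$.

(R3) Fix $x\ne x'$ and put $z=x-x'$. The left-hand side of (R3) is the sum of the independent terms $(w_i\cdot z)\big(\tanh(w_i\cdot x)-\tanh(w_i\cdot x')\big)$, which lie between $0$ and $(w_i\cdot z)^2$. By Gaussian integration by parts, each has the mean
\[
 \frac{\beta^2}m\,(z\cdot x-z\cdot x')\,\E\sech^2(\beta Z)=\frac{2\gamma|z|^2}m .
\]
By Bernstein's inequality, the sum falls below half of its mean $2\gamma\alpha|z|^2$ with probability at most $2e^{-c\alpha m}$. There are at most $4^m$ pairs.

(R4) Fix $x$ and a unit vector $z$ with at most $\rho m$ non-zero entries. We have
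\[
 z^\top\bar J(x)z=\sum_i(w_i\cdot z)^2\sech^2(w_i\cdot x).
\]
The correlation $\omega=z\cdot x/\sqrt m$ of $w_i\cdot z$ and $w_i\cdot x$ satisfies $\omega^2\le\rho$. The mean of the sum is
\[
 2\gamma\alpha+\alpha\beta^2\omega^2\,\E\big[(Z^2-1)\sech^2(\beta Z)\big],
\]
which lies within $C\alpha\rho$ of $2\gamma\alpha$. By Bernstein's inequality, a deviation greater than $s$ from the mean has probability at most
\begin{equation}\label{bern}
 2\exp\big(-cm\min\{s^2/\alpha,\,s\}\big).
\end{equation}
Take $z=e_j$ and $s=C\sqrt\alpha$, with $C$ so large that (\ref{bern}) is at most $2e^{-2m}$. A union bound over the $m2^m$ pairs $(x,j)$ proves (R4).

(R5) Fix $x$ and take $s=1/(4\alpha)$ in (\ref{bern}). Use a net for each support of size $\lfloor\rho m\rfloor$. This shows that $x$ is irregular with probability at most
\[
 2\,(9e/\rho)^{\rho m}\exp(-cm\alpha^{-3})\le e^{-8\rho m}.
\]
At $\bar\xi$, the state $X^\ell$ is independent of $\bar W^\ell$. So the same bound holds for $X^\ell$, on average over the weights. By Markov's inequality, (R5) fails with probability at most $e^{-4\rho m}$.
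\end{proof}

\end{document}
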